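# Flow Time and Active Time of Uniform Jobs Without Synchronous Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ non-preemptive jobs of a common length $p$, with release times and deadlines, on a machine that runs up to $B$ jobs at once and consumes energy whenever it runs any. Davies, Khuller, and Zhang minimize total flow time under a budget on active time in polynomial time, provided that jobs run in synchronized batches. We ask what happens when a job may start while others are in progress.

We show that active time alone can still be minimized in polynomial time, even when $B$ is part of the input. The same has long been known for flow time alone. Balancing the two, however, becomes strongly NP-hard, even when the budget equals the minimum active time. With agreeable deadlines, the budgeted problem is NP-hard already for $B=2$ and is solvable in pseudo-polynomial time. Finally, for jobs without deadlines and a budget that is a multiple of $p$, synchronization increases the optimal flow time by a factor of at most $\frac32-\frac1{2p}$, and this is tight.

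## 1 Introduction

Many machines draw about the same power whether they are serving one job or many. The *active time* model of Chang, Gabow, and Khuller [4] captures this by charging one unit for each time slot in which the machine does any work. A scheduler saves energy by holding jobs back until they can overlap, and the clients pay for this in waiting time. Davies, Khuller, and Zhang [5] studied this conflict for jobs of uniform length. They gave dynamic programs that minimize total flow time within a budget of $kp$ active slots.

Their machine is *synchronous*: once a batch has begun, nothing else starts until it ends. This suits a shuttle bus. It does not suit a server with $B$ cores and one shared memory bank. The bank is powered whenever some core is busy, and an idle core can accept a job at any moment. Neither flow time nor active time is defined in terms of batches, so it is natural to ask what the assumption does. *Is synchrony the reason that flow time and energy can be balanced efficiently, and how much flow time does it cost?*

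We are given integers $p,B\ge1$ and jobs $[n]=\{1,\dots,n\}$. Job $j$ has an integer release time $r_j$ and an integer deadline $d_j$. Write $\ell_j=d_j-p$ for its latest start time, and call $[r_j,\ell_j]$ its *window*. Windows always refer to start times.

A *schedule* gives each job an integer start time $S_j$ in its window. The job then occupies the slots $S_j,\dots,S_j+p-1$, and at most $B$ jobs may occupy any slot. A slot is *active* if some job occupies it. The *active time* is the number of active slots, and the *flow time* is $\sum_j(S_j+p-r_j)$. The *budgeted problem* asks for a schedule of minimum flow time among those with active time at most a given $K$.

A schedule is *synchronous* if any two start times are equal or differ by at least $p$. Restricting the budgeted problem to synchronous schedules gives the problem of [5], and for $p=1$ the two problems coincide. Deadlines are *agreeable* if $r_i<r_j$ implies $d_i\le d_j$.

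### 1.1 Related Work

Baptiste [2] introduced the basic dynamic program for synchronous batches of uniform jobs. Chang, Gabow, and Khuller [4] minimized the number of batches in polynomial time, and Koehler and Khuller [11] improved the running time to $O(n^3)$. The authors of [4] point out that the number of batches is a different objective from active time, because a batch must start all its jobs together. Davies, Khuller, and Zhang [5] minimize flow time with at most $k$ batches in time $O(Bk^2n^7)$, or $O(Bkn^5)$ for agreeable deadlines.

With neither synchrony nor a budget, our machine is a set of $B$ identical processors. Flow time can then be minimized in polynomial time; see Simons and Warmuth [14] and Dürr and Hurand [6]. From the latter paper we take the description of a schedule by its sorted start times, together with the difference constraints that govern them. Not every objective is this easy. Heeger and Molter [8] proved that minimizing the number of late jobs is NP-hard when the number of processors is part of the input.

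For $B=\infty$, Khandekar, Schieber, Shachnai, and Tamir [10] minimize active time without synchrony in polynomial time, even for unequal lengths. Liu, Khuller, and Tang [12] study the online version for uniform jobs. For bounded $B$ and jobs of arbitrary lengths that can be preempted at integer times, minimizing active time is NP-hard [13]. Albers and van der Heijden [1] consider an active time budget with weighted throughput as the objective.

We know of no earlier polynomial algorithm for the active time of non-preemptive uniform jobs with general $B$, and of no earlier study of the budgeted problem without synchrony.

#### Baptiste's decomposition

The dynamic programs for arbitrary deadlines in [2, 4, 5] guess when the job with the latest deadline starts and cut the instance at that time. In a synchronous schedule the two sides interact only through the number of free places in one batch. Without synchrony, up to $B$ jobs may cross the cut, each with its own start time. Recording all of them, as Baptiste [3] does for a fixed number of processors, takes $n^{O(B)}$ states. Our results show that this information can be compressed when only active time matters. Unless P = NP, no polynomial algorithm exists when flow time matters too.

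### 1.2 Our Contributions

Unless stated otherwise, schedules need not be synchronous, and $B$ and $p$ are part of the input. Running times count arithmetic operations. Our first result concerns energy alone.

**Theorem 1.** *For uniform jobs with arbitrary deadlines, one can find a schedule of minimum active time, or certify that no schedule exists, in time $O(n^{16})$.*

The exponent is large, but it does not depend on $B$. Binary search on $F$, with deadlines $\min(d_j,r_j+F)$, then minimizes the *maximum* flow time under a budget in polynomial time. Total flow time behaves differently.

**Theorem 2.** *For uniform jobs with arbitrary deadlines, the budgeted problem is strongly NP-hard, even when $K$ is the minimum active time of the instance. So is minimizing flow time plus $\lambda$ times active time, where $\lambda$ is part of the input.*

Thus each objective is tractable alone, and the two are tractable together under synchrony, but their combination is hard without it. Agreeable deadlines, the main setting of [5], make the problem easier, although it stays NP-hard.

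**Theorem 3.** *For uniform jobs with agreeable deadlines, the budgeted problem can be solved in time $O(n^5p^2)$. With numbers written in binary, it is NP-hard even for $B=2$.*

Our last result bounds what is lost by insisting on batches.

**Theorem 4.** *Any schedule with active time at most $kp$ can be turned into a synchronous schedule with at most $k$ batches by delaying each job by at most $p-1$, possibly past its deadline, and by at most $(p-1)/2$ on average. Hence, for jobs without deadlines and budget $kp$, the optimal synchronous flow time is at most $\frac32-\frac1{2p}$ times the optimal flow time. This factor is attained for every $p$.*

The main idea behind Theorem 1 is to cut each busy period at its job with the latest deadline. Jobs released before the period can appear only to the left of the cut. We push the left part as early as possible and the right part as late as possible. Each part is then determined by a constant number of parameters, although the set of jobs in it is not. Baptiste's recursion can therefore be run on a graph of polynomial size.

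Pushing the right part late increases flow time, and Theorem 2 shows that this obstacle is real. Energy saved in later busy periods can force small delays in an earlier one. In a fully loaded period these delays persist, and choosing which of them to accept is a covering problem. Storing a choice in the offset of a processor resembles the reduction in [8]. Passing choices along nested pairs of jobs resembles that of Elffers and de Weerdt [7].

| objective | synchronous | asynchronous, agreeable | asynchronous, arbitrary |
|---|---|---|---|
| flow time | polynomial [2, 5] | polynomial [6, 14] | polynomial [6, 14] |
| active time | polynomial [4, 11] | polynomial (Theorem 1) | **polynomial** (Theorem 1) |
| flow time under a budget | polynomial [5] | **NP-hard, pseudo-polynomial** (Theorem 3) | **strongly NP-hard** (Theorem 2) |

## 2 Active time alone, arbitrary deadlines

In this section we prove Theorem 1. Index the jobs so that $\ell_1\le\dots\le\ell_n$.

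A *skeleton* is a nondecreasing integer sequence $x=(x_1,\dots,x_h)$, which we regard as a list of start times. It is *valid* if $x_{i+B}\ge x_i+p$ whenever both entries exist. This is exactly the capacity constraint. The active time of $x$ is

$$A(x)=p+\sum_{i<h}\min(p,\;x_{i+1}-x_i).\tag{1}$$

A skeleton *fits* a job set $J$ if its positions can be assigned bijectively to the jobs of $J$ so that each entry lies in the window of its job. Since windows are intervals, Hall's theorem gives the following test for a skeleton of length $|J|$.

> **(H)** The skeleton fits $J$ if and only if every interval $[a,b]$ contains at least as many entries as it contains windows of $J$.

The first three lemmas use standard arguments.

**Lemma 5.** *Suppose that a set $J$ of $h$ jobs has a schedule. Among the valid skeletons that fit $J$, there is a componentwise smallest one, called the earliest skeleton, and a componentwise largest one, called the latest skeleton. Both can be computed in time $O(h^4)$.*

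*Proof.* Represent a skeleton by the function $X(t)$ that counts its entries up to and including $t$. Monotonicity says $X(t)-X(t-1)\ge0$. Validity says $X(t+p)-X(t)\le B$. Condition (H) gives lower bounds on $X(b)-X(a-1)$. Difference constraints are preserved by pointwise maximum and minimum, and there are finitely many skeletons that fit $J$. So both extremes exist.

The earliest skeleton is the unique one with the smallest sum of entries. Dürr and Hurand [6, Theorem 1] compute, in time $O(h^4)$, a schedule of minimum total completion time for $h$ equal-length jobs with release times and deadlines on any number of identical processors. Its skeleton is the earliest one. Reversing time gives the latest one. ∎

**Lemma 6.** *If $x$ fits $J\subseteq[n]$, there is an assignment with the following property. Whenever job $\theta$ has position $i$, every $j\in J$ with $j<\theta$ and $r_j\le x_i$ has a position before $i$.*

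We call such an assignment *ordered*.

*Proof.* Choose an assignment that maximizes $\sum_j j\cdot\mathrm{position}(j)$. Suppose that $j$ and $\theta$ violate the property, with $j$ at position $i'>i$. Then $\max(r_j,r_\theta)\le x_i\le x_{i'}\le\ell_j\le\ell_\theta$. The two jobs can therefore be swapped, which increases the sum. ∎

Let $T=\{r_j+ip,\ \ell_j+ip : j\in[n],\ -n\le i\le n\}$, so that $|T|=O(n^2)$.

**Lemma 7.** *If a schedule exists, then some schedule of minimum active time has all its start times in $T$.*

*Proof.* Among the schedules of minimum active time, take one with the smallest sum of start times. Join two jobs if their start times differ by $0$ or $p$. Suppose that some connected component has no job starting at an endpoint of its window, and shift this component by $\varepsilon\in\{-1,1\}$.

All jobs stay in their windows. Differences equal to $0$ or $p$ are unchanged, and all others change by at most one. So the skeleton stays sorted and valid. By (1), the active time is a concave function of $\varepsilon$. It is minimal at $\varepsilon=0$, so it has the same value at $\varepsilon=-1$. This contradicts the choice of the schedule.

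Every component therefore has a job that starts at some $r_j$ or $\ell_j$, and the lemma follows. ∎

We now define the pieces from which an optimal skeleton will be built. They come from two families of auxiliary job sets, for $s,e,\tau\in T$, $\theta\in[n]$, and $0\le c\le n$.

* $\mathcal E(s,\theta,c)$ consists of the jobs $j\le\theta$ with $r_j>s$, and $c$ dummy jobs with window $[s,\max T]$.
* $\mathcal L(\tau,e,c)$ consists of the jobs $j$ with $r_j>\tau$ and $\ell_j<e$, and $c$ dummy jobs with window $[\min T,e]$.

Discard the sets that have no schedule. A *head* is a nonempty prefix of the earliest skeleton of some $\mathcal E(s,\theta,c)$. A *tail* is a nonempty suffix of the latest skeleton of some $\mathcal L(\tau,e,c)$.

The parameter $\tau$ matters only through the set $\{j:r_j>\tau\}$, which takes at most $n+1$ values. Each family therefore has $O(n^4)$ distinct members, each with at most $2n$ jobs. So there are $O(n^5)$ heads and tails, and Lemma 5 lists them in time $O(n^8)$.

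A *block* of a skeleton is a maximal run of consecutive entries in which successive differences are less than $p$. A block with first entry $s$ and last entry $e$ occupies exactly the slots $s,\dots,e+p-1$. Different blocks occupy disjoint sets of slots. The next lemma is the main step.

**Lemma 8.** *Consider a schedule with start times in $T$ and an ordered assignment. Take a block with first entry $s$, last entry $e$, and job set $Z$. Then there are a head $u$ and a sequence $w$, which is a tail or is empty, such that the concatenation $uw$ is a valid skeleton, fits $Z$, and has all its entries in $[s,e]$.*

*Proof.* Let $\theta=\max Z$, and let $\tau$ be the start time of $\theta$. Let $P$ consist of the jobs of the block up to and including the position of $\theta$, and let $Q=Z\setminus P$. Let $y$ and $z$ be the skeletons of $P$ and $Q$ in the given schedule, so that the block is $yz$.

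*The head.* Call a job of $P$ *old* if $r_j\le s$, and let $c$ be the number of old jobs. We claim that the other jobs of $P$ are exactly

$$P'=\{j\le\theta : s<r_j\le\tau\}.$$

A job of $P$ has index at most $\theta$ and starts by $\tau$, which gives one inclusion. Conversely, a job of $P'$ starts after $s$, and by Lemma 6 its position is no later than that of $\theta$. So it lies in $P$.

Restrict the given schedule to the real jobs of $\mathcal E=\mathcal E(s,\theta,c)$, and start the dummies at the start times of the old jobs. This is a schedule for $\mathcal E$. Its skeleton begins with $y$, because the real jobs of $\mathcal E$ outside $P'$ are released after $\tau$.

Let $u$ consist of the first $|P|$ entries of the earliest skeleton of $\mathcal E$. No window in $\mathcal E$ begins before $s$, so

$$s\le u_i\le y_i\le\tau\qquad\text{for all } i.\tag{2}$$

Exactly $|P|$ jobs of $\mathcal E$ are released by time $\tau$, namely $P'$ and the dummies. Only these jobs can take the entries of $u$, so $u$ fits them.

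We check with (H) that $u$ also fits $P$. Consider an interval $[a,b]$.

* If $a>s$, every window of $P$ inside $[a,b]$ belongs to a job of $P'$. These jobs have distinct entries of $u$ in $[a,b]$.
* If $a\le s$, then by (2) the interval contains at least as many entries of $u$ as of $y$. This suffices because $y$ fits $P$.

*The tail.* If $Q$ is empty, let $w$ be empty, and we are done. Otherwise, every job of $Q$ has a smaller index than $\theta$ and a later position. By Lemma 6 it is released after $\tau$. Let

$$Q'=\{j : r_j>\tau,\ \ell_j<e\}.$$

A job of $Q'$ starts strictly between $\tau$ and $e$, so $Q'\subseteq Q$. The other $c'=|Q|-|Q'|$ jobs of $Q$ have $\ell_j\ge e$. Replacing them by dummies shows that $z$ fits $\mathcal L(\tau,e,c')$. Let $w$ be the latest skeleton of this set. None of its windows ends after $e$, so

$$\tau<z_i\le w_i\le e\qquad\text{for all } i.\tag{3}$$

Again we check (H) for an interval $[a,b]$.

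* If $b<e$, every window of $Q$ inside $[a,b]$ belongs to a job of $Q'$. These jobs have distinct entries of $w$ in $[a,b]$.
* If $b\ge e$, then by (3) the interval contains at least as many entries of $w$ as of $z$, and $z$ fits $Q$.

So $w$ fits $Q$.

*Joining them.* By (2) and (3), $uw$ is sorted and lies in $[s,e]$, and we have shown that it fits $Z$. Both $u$ and $w$ are valid. The difference between an entry of $w$ and an entry of $u$ is at least the corresponding difference in the valid skeleton $yz$. Hence $uw$ is valid. ∎

A head or tail does not say which jobs use it. We leave that choice to the dynamic program.

*Proof of Theorem 1.* We build a directed graph with one node for each head, one for each tail, a source, and a sink. Each node $v$ has a time $t(v)$. The time of a head is its last entry, and the time of a tail is its first entry. The source and sink have times $-\infty$ and $+\infty$. There are four kinds of arcs:

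1. from a head to each head obtained by appending one entry to it;
2. from a head $u$ to each tail $w$ such that $uw$ is a valid skeleton;
3. from a tail with at least two entries to the tail obtained by deleting its first entry;
4. from a node $v$ other than the sink to each one-entry head of time at least $t(v)+p$, and from each head or tail to the sink.

An arc $(v,v')$ costs $\min(p,\,t(v')-t(v))$. Times never decrease along an arc, and they increase along arcs of type 4. The other three types form no cycle, so the graph is acyclic. It has $O(n^5)$ nodes and can be built in time $O(n^{11})$.

The *skeleton of a path* is the sequence of times of its interior nodes. For a source–sink path, the arcs of type 4 cut this skeleton $x$ into pieces that are at least $p$ apart. Each piece is a head or a prefix of a valid concatenation $uw$. So $x$ is valid, and by (1) the path costs $A(x)+p$.

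Conversely, take an optimal schedule from Lemma 7, give it an ordered assignment, and replace each block as in Lemma 8. The new pieces are still at least $p$ apart, so together they form the skeleton of a source–sink path. This skeleton fits $[n]$ and uses only slots that were already active. It therefore suffices to find a cheapest source–sink path whose skeleton fits $[n]$.

For this we use Baptiste's recursion [2]. For nodes $v,v'$ with $t(v)\le t(v')$ and for $0\le j\le n$, let

$$U_j(v,v')=\{i\le j : t(v)<r_i\le t(v')\}.$$

Let $\mathsf{OPT}(v,v',j)$ be the least cost of a $v$–$v'$ path with at least one arc whose skeleton fits $U_j(v,v')$. It is $\infty$ if there is no such path.

If $j=0$, this is the cost of the arc $(v,v')$, or $\infty$ if that arc is absent. If $j\ge1$ and $j\notin U_j(v,v')$, it equals $\mathsf{OPT}(v,v',j-1)$. Otherwise,

$$\mathsf{OPT}(v,v',j)=\min_{\substack{v'':\ t(v)\le t(v'')\le t(v')\\ r_j\le t(v'')\le \ell_j}}\Big(\mathsf{OPT}(v,v'',j-1)+\mathsf{OPT}(v'',v',j-1)\Big).$$

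To prove "$\le$", concatenate the two paths and assign job $j$ to $v''$. This works because $U_j(v,v')$ is the disjoint union of $U_{j-1}(v,v'')$, $\{j\}$, and $U_{j-1}(v'',v')$.

To prove "$\ge$", take an optimal path with an ordered assignment, and let $v''$ be the node of job $j$. By Lemma 6, the other jobs released by $t(v'')$ come before $v''$. The jobs released later come after it. So the two subpaths are candidates for the two subproblems.

The minimum active time is $\mathsf{OPT}(\text{source},\text{sink},n)-p$, which is infinite exactly when no schedule exists. The choices made in the recurrence give the start times. There are $O(n^{11})$ table entries, and each takes time $O(n^5)$. ∎

## 3 Flow time under a budget, arbitrary deadlines

We prove Theorem 2 by a reduction from Vertex Cover [9]. We are given a graph with vertex set $[N]$ and $m\ge1$ edges, together with an integer $\kappa$. Write edge $i$ as $\{v_{2i-1},v_{2i}\}$. Set

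$$B=N+2,\qquad q=2N+m+1,\qquad p=2q,\qquad M=5mBp.$$

The instance begins with a long, fully loaded period that has one lane of back-to-back jobs for each vertex. One short gadget for each edge follows. The budget will force each gadget to delay the lane of one of its endpoints by one slot. The flow time will count the delayed lanes.

There are $5m+M$ *rounds*, each with a *base* time $\beta$. A job whose window is a single time is called *rigid*.

**Main rounds.** For $1\le x\le 2m+M$, main round $x$ has base $xp$. It has one job for each of the lanes $0,\dots,N+1$:

* the job of lane $0$ is rigid at $xp$;
* the job of lane $v\in[N]$ has window $[xp+2v-1,\ xp+2v]$, and it is *late* if it starts at $xp+2v$;
* the job of lane $N+1$ is rigid at $xp+2N+1$.

There is one exception. For each $h\in[2m]$, we omit the job of lane $v_h$ from round $x_h=2m+1-h$. The last $M$ main rounds have no omissions, and we call them *counting rounds*.

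**Edge gadgets.** Gadget $i\in[m]$ has origin $g_i=(2m+M+5i)p$ and three rounds, with bases $g_i$, $g_i+p$, and $g_i+2p$. It has the following $3B-2$ jobs, with times measured from $g_i$:

* $B-2$ rigid jobs at $1$;
* $B-2$ rigid jobs at $p+1$;
* $B-1$ rigid jobs at $2p+2$;
* three *flexible* jobs, with windows $[2,p]$, $[1,p+1]$, and $[p+1,p+2]$.

**Wires.** For $h\in[2m]$ and $i\in[m]$, define

$$a_h=x_hp+2v_h-1,\qquad b_{2i-1}=g_i,\qquad b_{2i}=g_i+2p+1.$$

Wire $h$ consists of an *inner* job with window $[a_h+1,\,b_h]$ and an *outer* job with window $[a_h,\,b_h+1]$. Its *left round* is main round $x_h$. Its *right round* is the first round of gadget $i$ if $h=2i-1$, and the third round of gadget $i$ if $h=2i$. The wires are nested, with wire $1$ innermost.

The total number of jobs is

$$\big(B(2m+M)-2m\big)+m(3B-2)+4m=B(5m+M),$$

which is $B$ times the number of rounds.

**The budget.** Call a slot *forced* if a rigid job occupies it. The main rounds force the slots from $p$ to $(2m+M+1)p+2N$. Gadget $i$ forces the slots from $g_i+1$ to $g_i+3p+1$, except for $b_{2i}$. In particular, no slot $b_h$ is forced. Let $K$ be the number of forced slots plus $m$.

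**Claim 9.** *For every vertex cover $C$, there is a schedule with active time at most $K$ in which each counting round has exactly $|C|$ late jobs.*

*Proof.* Start the jobs of lane $v\in[N]$ late if $v\in C$, and at their release times otherwise. If $v_h\in C$, start the inner job of wire $h$ at $a_h+1$ and its outer job at $b_h+1$. If $v_h\notin C$, start the outer job at $a_h$ and the inner job at $b_h$.

The wire jobs fill the omitted places, so each of the $B$ lanes is a sequence of back-to-back jobs. The main rounds therefore respect the capacity, and they use only forced slots.

Now consider gadget $i$, with times measured from $g_i$.

If $v_{2i-1}\in C$, start the flexible jobs at $2$, $p+1$, and $p+2$, respectively. Together with the two wire jobs, the skeleton is

$$\underbrace{1,\dots,1}_{B-1},\ 2,\quad\underbrace{p+1,\dots,p+1}_{B-1},\ p+2,\quad t,\ \underbrace{2p+2,\dots,2p+2}_{B-1},$$

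where $t\in\{2p+1,2p+2\}$. It is valid, and its only unforced active slot is $2p+1$.

Otherwise $v_{2i}\in C$. Start the flexible jobs at $p$, $1$, and $p+1$, respectively. The skeleton is

$$0,\ \underbrace{1,\dots,1}_{B-1},\quad p,\ \underbrace{p+1,\dots,p+1}_{B-1},\quad\underbrace{2p+2,\dots,2p+2}_{B}.$$

It is valid, and its only unforced active slot is $0$. In both cases the gadget uses one unforced slot. ∎

For the next four claims, fix any schedule with active time at most $K$. It has at most $m$ unforced active slots.

The *probe* of a round with base $\beta$ is the slot $\beta+q$. A job *belongs* to the round if it occupies the probe, that is, if it starts in $(\beta-q,\beta+q]$. Since $2N+1\le q$, every lane job belongs to the main round for which it was created.

**Claim 10.** *Every job belongs to exactly one round, and exactly $B$ jobs belong to each round.*

*Proof.* Probes are at least $p$ apart, so no job occupies two of them.

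Regard the main rounds as one group and each gadget as another. Within a group, consecutive probes are exactly $p$ apart, so no job fits strictly between them. Forced slots of different groups are more than $p$ apart, so a job meets the forced slots of at most one group. A group has at most $q$ forced slots before its first probe and at most $q+2N$ after its last.

A job that occupies no probe would therefore occupy at least $p-(q+2N)=m+1$ unforced slots, which is impossible. Finally, at most $B$ jobs occupy each probe, and the number of jobs is $B$ times the number of probes. ∎

**Claim 11.** *For each $i$, exactly one of the slots $b_{2i-1}$ and $b_{2i}$ is active. In particular, the active time is exactly $K$.*

*Proof.* Measure time from $g_i$, and suppose that slots $0$ and $2p+1$ are both inactive. The $2B$ jobs that belong to the first two rounds of the gadget then run within the slots $1,\dots,2p$. Their start times lie in $[1,p+1]$, so validity forces $B$ of them to start at $1$ and $B$ of them at $p+1$. But the flexible job with window $[2,p]$ is one of these jobs, a contradiction.

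So each of the $m$ gadgets activates at least one of its two slots. The budget allows only $m$ unforced active slots in total. ∎

**Claim 12.** *The inner job of wire $h$ belongs to its left round or to its right round.*

*Proof.* Its window excludes all rounds before the left round and after the right round. Let $R$ be the set of rounds strictly between the two, and let $i=\lceil h/2\rceil$. The set $R$ consists of the last $h-1+M$ main rounds, all rounds of gadgets $1,\dots,i-1$, and, if $h$ is even, the first two rounds of gadget $i$.

By Claim 10 and their windows, the following jobs must belong to rounds of $R$:

* the $B(h-1+M)-(h-1)$ lane jobs of these main rounds;
* the $(i-1)(3B-2)$ jobs of gadgets $1,\dots,i-1$;
* if $h$ is even, the $2B-1$ jobs of gadget $i$ other than the rigid jobs at $g_i+2p+2$;
* the $2(h-1)$ jobs of wires $1,\dots,h-1$.

For either parity of $h$, these numbers add up to $B|R|$. No other job can belong to a round of $R$. ∎

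**Claim 13.** *If slot $b_h$ is inactive, then the job of lane $v_h$ is late in every counting round.*

*Proof.* Write $v=v_h$. The inner job of wire $h$ starts by time $b_h$, and the probe of its right round comes after $b_h$. If the job belonged to the right round, it would occupy slot $b_h$. So by Claim 12 it belongs to main round $x_h$. It starts at or after its release time $x_hp+2v$.

Let $\phi(x)$ be the number of jobs that belong to main round $x$ and start at or after $xp+2v$. In round $x_h$ these include the inner job and the jobs of lanes $v+1,\dots,N+1$. Hence $\phi(x_h)\ge N+2-v$.

Next, consider the slot $(x+1)p+2v-1$ for two consecutive main rounds $x$ and $x+1$. It is occupied by the $\phi(x)$ jobs counted in round $x$. It is also occupied by the $B-\phi(x+1)$ uncounted jobs of round $x+1$, since they start no later than this slot and run through their probe. The capacity constraint gives $\phi(x+1)\ge\phi(x)$.

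So $\phi(x)\ge N+2-v$ in every counting round. Only its own $B$ lane jobs belong to such a round, and those of lanes $0,\dots,v-1$ start before $xp+2v$. The job of lane $v$ must therefore be counted, which means that it is late. ∎

*Proof of Theorem 2.* Let $\Sigma_0$ be the sum of the release times of the lane jobs of the counting rounds, plus $B(\beta-q+1)$ for each of the $5m$ other rounds, where $\beta$ is the base of that round. By Claim 10, every schedule within the budget satisfies

$$\sum_jS_j=\Sigma_0+D+L,\qquad 0\le D\le 5mB(p-1)<M.\tag{4}$$

Here $L$ is the number of late jobs in the counting rounds, and $D$ comes from the other rounds.

If there is a vertex cover of size at most $\kappa$, then Claim 9 and (4) give a schedule within the budget with $\sum_jS_j<\Sigma_0+(\kappa+1)M$.

Conversely, suppose that such a schedule exists, and let $C=\{v_h : \text{slot } b_h\text{ is inactive}\}$. By Claim 11, $C$ is a vertex cover. By Claim 13, $L\ge|C|M$. So (4) gives $|C|\le\kappa$.

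Flow time differs from $\sum_jS_j$ by a constant of the instance. The number of jobs and all numbers in the instance are polynomial in $N+m$. Hence the budgeted problem is strongly NP-hard. Claim 9 with $C=[N]$, together with Claim 11, shows that $K$ is the minimum active time.

For the last statement, take $\lambda=1+n\max_jd_j$. This number is polynomially bounded and exceeds every possible flow time. A schedule that minimizes the weighted sum therefore has active time $K$, and has minimum flow time subject to that. ∎

## 4 Flow time under a budget, agreeable deadlines

The wires of Section 3 have nested windows. Agreeable deadlines rule these out, and every block can then be pushed early in its entirety. The difficulty that remains is numerical. Delaying a job towards its neighbor saves no energy until the two begin to overlap, which creates a knapsack-type choice.

*Proof of Theorem 3.* **The algorithm.** Index the jobs so that both $r_j$ and $\ell_j$ are nondecreasing. Then a skeleton $x$ fits $[n]$ if and only if $r_j\le x_j\le\ell_j$ for all $j$. Indeed, if $x_j<r_j$, the first $j$ entries could be used only by the first $j-1$ jobs, and the case $x_j>\ell_j$ is symmetric. So we let job $j$ start at $x_j$, as in [5]. We may assume that $K\le np$.

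Let $x$ be optimal, and consider a maximal run of its entries with successive differences at most $p$. Some job of the run starts at its release time. Otherwise, moving the run one slot earlier would preserve validity and active time and would reduce the flow time. So all entries lie in the set $T'$ of integers within distance $np$ of a release time, and $|T'|=O(n^2p)$. Let $\mathrm{next}(t)$ be the least element of $T'\cup\{\infty\}$ that is at least $t$.

For a job $a$ and a time $t\in T'$, define

$$y_j=\max(t,\ r_j,\ y_{j-B}+p)\qquad(j=a,\dots,n),$$

omitting the last term when $j-B<a$. This sequence is nondecreasing and valid. Its entries $y_a,\dots,y_b$ use at most $y_b-t+p$ active slots. If jobs $a,\dots,b$ form a block of $x$ with $x_a=t$, then induction gives $y_j\le x_j$ for $a\le j\le b$.

For $0\le\alpha\le K$, set $\mathsf{OPT}(n+1,t,\alpha)=0$ for all $t$, and set $\mathsf{OPT}(a,\infty,\alpha)=\infty$ for $a\le n$. In all other cases, let $\mathsf{OPT}(a,t,\alpha)$ be the smaller of $\mathsf{OPT}(a,\mathrm{next}(t+1),\alpha)$ and

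$$\min_b\Big(\sum_{j=a}^by_j+\mathsf{OPT}\big(b+1,\ \mathrm{next}(y_b+p),\ \alpha-(y_b-t+p)\big)\Big).$$

The minimum is over all $b\ge a$ such that $y_b-t+p\le\alpha$ and $y_j\le\ell_j$ for $a\le j\le b$.

By induction, a finite value is the sum of the start times in a schedule of jobs $a,\dots,n$ that begins no earlier than $t$ and has active time at most $\alpha$. On the other hand, following the blocks of $x$ shows that $\mathsf{OPT}(1,\min T',K)\le\sum_jx_j$. This entry therefore yields an optimal schedule, and it is infinite if no schedule meets the budget. There are $O(n^4p^2)$ entries. Each takes time $O(n)$ once the $O(n^4p)$ required values of $\mathrm{next}$ have been tabulated, at a cost of $O(n)$ each.

**Hardness.** We reduce from Subset Sum [9], with positive integers $c_1,\dots,c_N$ and target $U$. Let $B=2$ and $p=1+\max_ic_i$. For each $i$, create one job with window $[3ip,\ 3ip+2c_i]$ and one rigid job at $3ip+p+c_i$. The deadlines are agreeable, and jobs from different pairs never overlap.

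If the first job of pair $i$ waits for $\delta_i\in[0,2c_i]$ slots, it overlaps the second job in $\sigma_i=\max(0,\delta_i-c_i)$ slots. The active time is $2Np-\sum_i\sigma_i$, and the flow time is $2Np+\sum_i\delta_i$. We have $\delta_i\ge2\sigma_i$, with equality exactly when $(\delta_i,\sigma_i)$ is $(0,0)$ or $(2c_i,c_i)$.

Hence a schedule with active time at most $2Np-U$ and flow time at most $2Np+2U$ exists if and only if some subset of the $c_i$ sums to $U$. ∎

## 5 The cost of synchrony

To synchronize a schedule, we start a batch once every $p$ slots on a clock that runs only while the machine is active.

*Proof of Theorem 4.* Number the active slots $0,1,2,\dots$ from left to right. For $\rho\in\{0,\dots,p-1\}$, mark the active slots whose number is congruent to $\rho$ modulo $p$. There are at most $k$ marks, and they are at least $p$ apart in real time.

Each job occupies $p$ consecutively numbered slots, so it occupies exactly one mark. Move its start to that mark. At most $B$ jobs occupied each mark, so the result consists of at most $k$ disjoint batches of size at most $B$.

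As $\rho$ varies, the delay of each job takes each of the values $0,\dots,p-1$ once. Some $\rho$ therefore gives total delay at most $n(p-1)/2$. Every schedule has flow time at least $np$, so the flow time grows by a factor of at most $1+\frac{p-1}{2p}=\frac32-\frac1{2p}$.

For tightness, let $B=p$ and $k=2$, and release one job at each of the times $0,\dots,p-1$. Starting every job at its release time gives active time $2p-1$ and flow time $p^2$. In a synchronous schedule no two of these jobs wait equally long, because their start times would then differ by a nonzero amount less than $p$. The total wait is therefore at least $0+1+\dots+(p-1)$, and the flow time is at least $p^2+p(p-1)/2=\big(\frac32-\frac1{2p}\big)p^2$. ∎

Theorem 4 also gives the algorithms of [5] a guarantee on an asynchronous machine. Suppose that a schedule with active time at most $kp$ exists. Extend every deadline by $p-1$ and compute an optimal synchronous schedule with at most $k$ batches. It meets the budget and the extended deadlines, and its flow time is less than $3/2$ times the asynchronous optimum for the original deadlines.

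## 6 Conclusion and Future Work

For uniform jobs, synchrony is not needed to minimize either flow time or active time in polynomial time. It is what makes their combination tractable. Without it, the budgeted problem is strongly NP-hard for arbitrary deadlines and weakly NP-hard for agreeable ones. For jobs without deadlines and a budget of $kp$ slots, synchrony costs less than a factor of $3/2$ in flow time.

We leave three questions open. First, the running time in Theorem 1 is far from practical, and it is unclear how close one can come to the $O(n^3)$ bound for batches [11]. Second, our reduction creates only a small gap in flow time, while Theorem 4 relaxes the deadlines. Is there an approximation scheme, or even a constant-factor approximation, that respects both the deadlines and the budget? Third, the reduction uses one processor for each vertex. It does not settle whether the budgeted problem with unary data is fixed-parameter tractable in $B$.
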